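# Minimax Risk-Constrained LQR for Dependent Noise with Bounded Conditional Second Moments

Claude

*Autonomous unpublished manuscript*

**Abstract.** We solve the risk-constrained Linear Quadratic Regulator (LQR) problem of Tsiamis et al. in minimax form, without assuming independent noise. The noise has a known mean. Its covariance over the horizon and its conditional second moments are bounded, in the semidefinite order, by those of a nominal i.i.d. noise. Its third- and fourth-order statistics lie in a compact convex set, and its temporal dependence is otherwise arbitrary. We minimize the worst-case cost subject to a bound on the worst-case predictive variance. Whenever this problem is feasible, an affine policy is optimal among all causal policies with finite worst-case cost. Under strict feasibility, a least favorable noise law exists, and the controller is given by two Riccati recursions whose weights come from a finite-dimensional convex program. For time-invariant specifications and standard LQR assumptions, every risk multiplier admits an internally stable time-invariant controller that is asymptotically optimal per stage. The known i.i.d. solution is a special case. It can understate the risk by a factor approaching two, and retuning it to restore feasibility can lose an unbounded factor in cost.

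## I. Introduction

The disturbances that make a control task risky often have memory. A gust may tend to follow the recent wind direction, and the skewness of financial returns varies with their past [6]. Classical LQR is insensitive to such effects, because the cost of a linear controller depends only on the mean and autocovariance of the noise. Risk-aware designs use higher-order statistics and do not share this protection.

For a small example, let $x_{t+1}=x_t+u_t+w_{t+1}$ with $x_0=0$, unit weights and two stages. Let $\zeta_1,\zeta_2$ be independent, each equal to $2$ with probability $1/5$ and to $-1/2$ otherwise. Take $w_1=\pm\zeta_1$ with a fair independent sign, and $w_2=\operatorname{sign}(w_1)\zeta_2$. The two disturbances are uncorrelated and have the same symmetric law.

Apply $u_0=0$ and $u_1=(k-1)x_1$. An i.i.d. model assigns to $x_2^2$ the predictive variance $4k^2+9/4$, but the true value is $4k^2+24k/5+9/4$. For a risk multiplier $\mu\ge0$, the i.i.d. design and the minimax design derived below choose, respectively,
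$$
k^{\rm iid}(\mu)=\frac{1}{2+4\mu},\qquad k^*(\mu)=\frac{\max\{1-3\mu,0\}}{2+4\mu}.
$$
The second controller becomes deadbeat at a finite multiplier, while the first never does.

Tsiamis, Kalogerias, Chamon, Ribeiro and Pappas [1] introduced the predictive variance constraint. For i.i.d. noise with known moments, they proved that the optimal controller is affine and computed it by a Riccati recursion and a bisection. We extend their result to dependent noise of unknown law, with known mean and the moment bounds of Assumption 1. We make four contributions.

**–Exact Worst-Case Risk.** We compute the worst-case predictive variance of every affine policy (Proposition 1). Dependence adds a term proportional to a standard deviation of the predicted state.

**–Affine Optimality and Least Favorable Noise.** If the minimax problem is feasible, an affine policy is optimal among all admissible policies, including nonlinear and randomized ones. Under Slater's condition, there is a single noise law against which even a controller that knows the law cannot do better (Theorems 1 and 4).

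**–Riccati Form and Stability.** The mean trajectory is designed with the multiplier $\mu$, and the feedback gains with multipliers $\nu_t\ge\mu$. For a time-averaged specification, one scalar equation determines the $\nu_t$ (Theorem 2). For time-invariant specifications and stabilizable, detectable systems, a stable time-invariant controller is asymptotically optimal for each $\mu$ (Theorem 3).

**–Price of Assuming Independence.** With fixed stagewise moments, dependence can raise the risk of an affine policy by at most a factor of two, and this is sharp. Retuning the controller of [1] can be arbitrarily more costly than the minimax design (Proposition 2).

***Related Work:*** The framework of [1] has been extended to partial observations [2], average costs [3], temporally coupled penalties [4] and ergodic risk criteria [5]. These works use a single i.i.d. noise model. Dependent prediction errors do arise in [2] through filtering, but the controller there needs their conditional moments. Ours does not.

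In distributionally robust control, moment ambiguity has been combined with chance and CVaR constraints [7]. For expected quadratic costs under Wasserstein ambiguity, affine optimality was proved in [8] and, for temporally correlated noise, in [9]. It can fail when the means are uncertain [10]. We borrow the strategy of [8], [9]: restrict the controller to affine policies, restrict the noise to laws for which such policies are best responses, and close the gap by a minimax theorem. The Gaussian or elliptical laws used there are not extremal for our constraint. We construct laws whose conditional skewness is affine in the past noise.

We also use several classical ideas: Pearson's skewness–kurtosis inequality (see [11] for a multivariate version), the mean–fluctuation splitting of mean-field LQ control [12], trust-region secular equations [13], and the covariance formulation of LQ control [14].

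***Notation:*** A prime denotes transposition, and $\xi_{1:t}$ stacks $\xi_1,\dots,\xi_t$. The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $X^+$ is the pseudoinverse. A matrix is stable if its spectral radius is below one. Sums over $t$ run from $0$ to $N-1$ unless indicated.

## II. Minimax Risk-Constrained LQR Formulation

We study the fully observed system
$$
x_{t+1}=Ax_t+Bu_t+w_{t+1},\qquad w_t=\bar w+D\xi_t,\tag{1}
$$
with $x_t\in\mathbb R^n$, $u_t\in\mathbb R^p$ and deterministic $x_0$. The matrix $D\in\mathbb R^{n\times r}$ has full column rank, so $\xi_t$ can be recovered from states and inputs. The nominal covariance $W\triangleq DD'$ may be singular. Given weights $Q\succeq0$ and $R\succ0$, put
$$
G\triangleq D'QD,\qquad s_t\triangleq\xi_t'G\xi_t-\operatorname{tr}G .
$$
We assume $G\ne0$, since otherwise the risk defined below vanishes identically.

Let $\mathcal F_t=\sigma(\omega,\xi_{1:t})$, where $\omega$ is a random seed independent of the noise, and write $\mathbb E_t=\mathbb E(\cdot\mid\mathcal F_t)$. The *conditional skewness* of the noise is
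$$
\gamma_t\triangleq\mathbb E_t[\xi_{t+1}s_{t+1}]\in\mathbb R^r .
$$
Fix a nonempty compact convex set $\Theta$ of profiles $\theta=(g_t,\rho_t,m_t)_{t=0}^{N-1}$ satisfying
$$
g_t\in\mathbb R^r,\qquad\rho_t\ge0,\qquad \|g_t\|^2+\rho_t^2\le m_t.\tag{2}
$$

**Assumption 1 (Noise Class).** *The law of $\xi_{1:N}$ belongs to the set $\mathcal P$ of all laws with finite fourth moments such that:*

*(a) $\mathbb E\xi_{1:N}=0$ and $\mathbb E\,\xi_{1:N}\xi_{1:N}'\preceq I$;*

*(b) $\mathbb E_t\,\xi_{t+1}\xi_{t+1}'\preceq I$ almost surely, for every $t$;*

*(c) for some $\theta\in\Theta$ and every $t$,*
$$
\mathbb E\gamma_t=g_t,\qquad\mathbb E\|\gamma_t-g_t\|^2\le\rho_t^2,\qquad\mathbb Es_{t+1}^2\le m_t .
$$

This assumption is in force throughout. Any martingale difference sequence satisfying (b) also satisfies (a), but correlated noise is allowed too. Condition (b) permits random volatility below the level $W$ and excludes unbounded volatility.

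The last inequality in (2) is no restriction. By (b) and Cauchy–Schwarz, $(a'\gamma_t)^2\le\mathbb E_ts_{t+1}^2$ for every unit vector $a$. Hence $\|\gamma_t\|^2\le\mathbb E_ts_{t+1}^2$, which is a conditional form of Pearson's inequality, and
$$
\|\mathbb E\gamma_t\|^2+\mathbb E\|\gamma_t-\mathbb E\gamma_t\|^2\le\mathbb Es_{t+1}^2 .
$$

Two time-invariant specifications are of particular interest. Fix $g$, $\rho\ge0$ and $m$ with $\|g\|^2+\rho^2\le m$.

- The *stagewise* set $\Theta_{\rm st}$ consists of the single constant profile $(g,\rho,m)$.
- The *averaged* set $\Theta_{\rm av}$ consists of all profiles satisfying (2) with $g_t=g$, $\sum_t\rho_t^2\le N\rho^2$ and $\sum_tm_t\le Nm$.

The statistics used in [1] are $M_3=Dg$ and $m_4=m$. Every i.i.d. noise with statistics $(\bar w,W,M_3,m_4)$ belongs to $\mathcal P$ already for $\rho=0$. At the other extreme, $\rho^2=m-\|g\|^2$ makes the middle condition in (c) automatic. The design then uses exactly the same data as [1].

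A policy is *admissible* if each $u_t$ is a Borel function of $(\omega,\xi_{1:t})$ and $\sup_{P\in\mathcal P}\mathbb E\|u_t\|^2<\infty$. Its cost and risk under $P$ are
$$
J_P(u)\triangleq\mathbb E\Big[x_N'Qx_N+\sum_t(x_t'Qx_t+u_t'Ru_t)\Big],
$$
$$
\mathcal R_P(u)\triangleq\sum_t\mathbb E\big[x_{t+1}'Qx_{t+1}-\mathbb E_t(x_{t+1}'Qx_{t+1})\big]^2 .
$$
Our problem is
$$
\min_{u\ \text{admissible}}\ \sup_{P\in\mathcal P}J_P(u)\qquad\text{s.t.}\qquad\sup_{P\in\mathcal P}\mathcal R_P(u)\le\epsilon.\tag{3}
$$
The two suprema are taken separately. The next assumption is needed only for the stability result.

**Assumption 2 (LQR).** *$(A,B)$ is stabilizable and $(A,Q^{1/2})$ is detectable.*

## III. Optimal Risk-Aware Controllers under Dependence

We first evaluate both suprema in (3) for affine policies. For each multiplier, we then find a noise law under which the best affine policy is optimal among all policies. Finally, we put this policy in Riccati form and select the multiplier.

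Let $\mathcal A$ be the finite-dimensional space of affine policies $u_t=\bar u_t+U_t\xi_{1:t}$. For any policy, define
$$
z_t\triangleq Ax_t+Bu_t+\bar w,\qquad y_t\triangleq2D'Qz_t .
$$
For $u\in\mathcal A$, write $y_t=\bar y_t+Y_t\xi_{1:t}$ and $\sigma_t\triangleq\|Y_t\|_F$, with $\sigma_0=0$. Both $\bar y_t$ and $Y_t$ are affine in $u$. Let $J(u)$ be the cost of $u\in\mathcal A$ when $\xi_{1:N}$ has mean zero and identity covariance. Since $R\succ0$, $J$ is a strongly convex quadratic on $\mathcal A$.

**Proposition 1 (Worst-Case Reformulation).** *For $u\in\mathcal A$, define*
$$
\Phi(u,\theta)\triangleq\sum_t\big(\|\bar y_t\|^2+2g_t'\bar y_t+\sigma_t^2+2\rho_t\sigma_t+m_t\big),\qquad\Phi(u)\triangleq\max_{\theta\in\Theta}\Phi(u,\theta).\tag{4}
$$
*Then $\sup_PJ_P(u)=J(u)$ and $\sup_P\mathcal R_P(u)=\Phi(u)$, and one law in $\mathcal P$ attains both.*

The Appendix contains the proof. The function $\Phi$ is nonnegative, finite and convex, hence continuous. For $\mu\ge0$ we may therefore define $u^\mu$ as the unique minimizer of $J+\mu\Phi$ over $\mathcal A$.

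### A. Lagrangian Duality and Least Favorable Noise

Let $\Xi$ be the compact convex set of pairs $(\theta,\Gamma)$ with $\theta\in\Theta$, $\Gamma_t\in\mathbb R^{r\times rt}$ and $\|\Gamma_t\|_F\le\rho_t$. A law with finite fourth moments is *of type* $(\theta,\Gamma)$ if, for all $t$,
$$
\mathbb E_t\xi_{t+1}=0,\quad\mathbb E_t\xi_{t+1}\xi_{t+1}'=I,\quad\gamma_t=g_t+\Gamma_t\xi_{1:t},\quad\mathbb Es_{t+1}^2=m_t.\tag{5}
$$
Every such law belongs to $\mathcal P$.

**Lemma 1 (Extremal Laws).** *For every $(\theta,\Gamma)\in\Xi$, a finitely supported law of type $(\theta,\Gamma)$ exists. Under any law $P$ of this type, every admissible policy satisfies*
$$
\mathcal R_P(u)=\sum_t\big(\mathbb E\|y_t\|^2+2\mathbb E\,y_t'\gamma_t+m_t\big).\tag{6}
$$

This lemma is also proved in the Appendix.

**Theorem 1 (Saddle Point).** *For every $\mu\ge0$ there is $(\theta^*,\Gamma^*)\in\Xi$ with the following property. If $P^*$ is any law of this type, then for all $P\in\mathcal P$ and all admissible $u$,*
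$$
\begin{gathered}
J_P(u^\mu)\le J_{P^*}(u^\mu),\qquad\mathcal R_P(u^\mu)\le\mathcal R_{P^*}(u^\mu),\\
J_{P^*}(u^\mu)+\mu\mathcal R_{P^*}(u^\mu)\le J_{P^*}(u)+\mu\mathcal R_{P^*}(u).
\end{gathered}\tag{7}
$$
*Moreover, $u^\mu$ minimizes $J+\mu\Phi(\cdot,\theta^*)$ over $\mathcal A$.*

*Proof. Step a): affine policies.* Under a law of type $(\theta,\Gamma)$, a policy $u\in\mathcal A$ has cost $J(u)$. By (6), its risk is
$$
\Psi(u;\theta,\Gamma)=\sum_t\big(\|\bar y_t\|^2+2g_t'\bar y_t+\sigma_t^2+2\operatorname{tr}(\Gamma_t'Y_t)+m_t\big).
$$
Maximizing over $\Gamma$ gives $\Phi(u,\theta)$.

Sion's theorem [15] allows the infimum and supremum of a continuous convex–concave function on a product of convex sets to be exchanged when one of the sets is compact. Here $J+\mu\Psi$ is convex in $u$ and affine in $(\theta,\Gamma)$, so
$$
\max_{\Xi}\inf_{\mathcal A}(J+\mu\Psi)=J(u^\mu)+\mu\Phi(u^\mu).
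$$
The maximum is attained by upper semicontinuity.

If $\mu>0$, let $(\theta^*,\Gamma^*)$ attain it and write $\Psi^*=\Psi(\cdot\,;\theta^*,\Gamma^*)$. Then
$$
J(u^\mu)+\mu\Phi(u^\mu)=\inf_{\mathcal A}(J+\mu\Psi^*)\le J(u^\mu)+\mu\Psi^*(u^\mu)\le J(u^\mu)+\mu\Phi(u^\mu).
$$
Thus $\Psi^*(u^\mu)=\Phi(u^\mu)$, and $u^\mu$ minimizes $J+\mu\Psi^*$ over $\mathcal A$. If $\mu=0$, both statements hold for any maximizer $(\theta^*,\Gamma^*)$ of $\Psi(u^0;\cdot)$.

Proposition 1 now gives the first line of (7). The last assertion of the theorem follows from $\Psi^*\le\Phi(\cdot,\theta^*)\le\Phi$, with equality at $u^\mu$.

*Step b): general policies.* Work under $P^*$. Let a hat denote entrywise orthogonal projection in $L^2$ onto the span of $1$ and the entries of $\xi_{1:N}$. If $u$ is admissible, then $\mathbb E\,u_t\xi_j'=0$ for $j>t$ by (5). Hence $\hat u\in\mathcal A$.

The projection is linear and fixes $x_0$ and every $w_t$. The policy $\hat u$ therefore generates $\hat x_t$ and $\hat y_t$. Projection does not increase $\mathbb E\,v'Sv$ for any $S\succeq0$. It also preserves $\mathbb E\,y_t'\gamma_t$, because $\gamma_t$ is affine in the noise. By (6),
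$$
J(\hat u)\le J_{P^*}(u),\qquad\Psi^*(\hat u)\le\mathcal R_{P^*}(u).
$$
Together with Step a), this proves the second line of (7). ∎

### B. Optimal Control Policies

Let $Q_\nu\triangleq Q+4\nu QWQ$. For nonnegative weights $\nu=(\nu_0,\dots,\nu_{N-1})$, start from $\Pi_N=0$ and compute
$$
\begin{aligned}
V_t&=Q_{\nu_t}+\Pi_{t+1},\\
K_t(\nu)&=-(R+B'V_tB)^{-1}B'V_tA,\\
\Pi_t&=K_t'RK_t+(A+BK_t)'V_t(A+BK_t).
\end{aligned}\tag{8}
$$
Constant weights give the gains of [1]. We also allow some $\nu_t$ to be infinite. In that case, $K_t(\nu)$ is the limit obtained by replacing all infinite weights with a common $\lambda\to\infty$. The following standard least-squares fact shows that this limit exists.

**Lemma 2 (Quadratic Penalties).** *On a Euclidean space, let $f$ be a strongly convex quadratic and $h$ the squared norm of an affine map. Let $a(\lambda)$ minimize $f+\lambda h$. As $\lambda\to\infty$, $a(\lambda)$ converges to the minimizer of $f$ over $\arg\min h$. Moreover, $\lambda\sqrt{h(a(\lambda))}$ is continuous and nondecreasing in $\lambda>0$.*

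*Proof.* Choose affine coordinates in which $f(a)=\|a\|^2+\text{const}$ and $h(a)=\|La+b\|^2$. Then
$$
a(\lambda)=-(L'L+I/\lambda)^{-1}L'b\to-L^+b,\qquad\lambda\big(La(\lambda)+b\big)=(LL'+I/\lambda)^{-1}b .
$$
Diagonalizing $LL'$ proves the last claim. ∎

For each $x$, the vector $K_t(\nu)x$ is the first optimal input of a deterministic LQ problem of this form. The limiting gains are therefore well defined.

To describe the mean trajectory, let $V_t^\mu,K_t^\mu$ be the solution of (8) with $\nu_t\equiv\mu$. Starting from $p_N=0$ and $\bar x_0=x_0$, set
$$
\begin{aligned}
b_t&=V_t^\mu\bar w+2\mu QDg_t^*+p_{t+1},& p_t&=(A+BK_t^\mu)'b_t,\\
\bar u_t&=K_t^\mu\bar x_t-(R+B'V_t^\mu B)^{-1}B'b_t,&\bar x_{t+1}&=A\bar x_t+B\bar u_t+\bar w.
\end{aligned}\tag{9}
$$

**Theorem 2 (Optimal Minimax Controls).** *Fix $\mu\ge0$ and take $\theta^*$ from Theorem 1. Then*
$$
u_t^\mu=\bar u_t+K_t(\nu)(x_t-\bar x_t),\tag{10}
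$$
*where the weights can be chosen as follows.*

*1) For general $\Theta$, with the conventions $0/0=0$ and $a/0=\infty$ for $a>0$,*
$$
\nu_t=\mu+\frac{\mu\rho_t^*}{\sigma_t(u^\mu)}.\tag{11}
$$

*2) For $\Theta=\Theta_{\rm av}$, a constant weight $\nu$ suffices. Let $\sigma(\nu)^2=N^{-1}\sum_t\sigma_t^2$, evaluated under the gains $K_t(\nu)$. If $\mu\rho=0$, then $\nu=\mu$. Otherwise $\nu$ is the root in $(\mu,\infty)$ of*
$$
(\nu-\mu)\,\sigma(\nu)=\mu\rho,\tag{12}
$$
*or $\nu=\infty$ if there is no root. The left side of (12) is continuous and nondecreasing, and is strictly increasing where positive.*

*Proof.* For an affine policy, write $x_t=\bar x_t+\tilde x_t$ and $u_t=\bar u_t+\tilde u_t$, where bars denote means. Up to a constant, $J+\mu\Phi(\cdot,\theta^*)$ is the sum of two functions of separate variables. The *mean part* is
$$
\sum_t\big(\bar x_{t+1}'Q_\mu\bar x_{t+1}+4\mu\,\bar x_{t+1}'QDg_t^*+\bar u_t'R\bar u_t\big).
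$$
Backward completion of squares gives a cost-to-go $x'\Pi_tx+2p_t'x+\text{const}$ and the minimizer (9).

The *fluctuation part* is
$$
\tilde J+\mu\sum_t(\sigma_t^2+2\rho_t^*\sigma_t),\tag{13}
$$
where $\tilde J$ is the LQR cost of $(\tilde x,\tilde u)$ under white noise. Put $\tilde z_t=A\tilde x_t+B\tilde u_t$, so that $\sigma_t^2=4\mathbb E\,\tilde z_t'QWQ\tilde z_t$. For finite weights,
$$
\tilde J+\sum_t\nu_t\sigma_t^2=N\operatorname{tr}G+\sum_t\mathbb E\big(\tilde z_t'Q_{\nu_t}\tilde z_t+\tilde u_t'R\tilde u_t\big).\tag{14}
$$
This is an ordinary LQR cost, with unique minimizer $\tilde u_t=K_t(\nu)\tilde x_t$.

For part 1), define $\nu$ by (11) and let $T=\{t:\nu_t=\infty\}$. The minimizer of (13) lies in the affine subspace where $h=\sum_{t\in T}\sigma_t^2$ vanishes. On this subspace, (13) is differentiable at its minimizer. Since $\nabla(2\sigma_t)=\nabla(\sigma_t^2)/\sigma_t$ when $\sigma_t>0$, its gradient there equals that of the strongly convex quadratic
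$$
f=\tilde J+\sum_{t\notin T}\nu_t\sigma_t^2 .
$$
The same point therefore minimizes $f$ over $\arg\min h$. By Lemma 2, it is the limit of the minimizers of $f+\lambda h$. Equation (14) now gives (10).

For part 2), put $\sigma^2=N^{-1}\sum_t\sigma_t^2$. By Cauchy–Schwarz,
$$
\max_{\Theta_{\rm av}}\sum_t(2\rho_t\sigma_t+m_t)=N(2\rho\sigma+m).
$$
The maximum is attained at $\rho_t=\rho\sigma_t/\sigma$ and $m_t=m-\rho^2+\rho_t^2$, or at the constant profile if $\sigma=0$. The fluctuation part of $J+\mu\Phi$ is thus $\tilde J+\mu N(\sigma^2+2\rho\sigma)$.

The case $\mu\rho=0$ follows from (14), so let $\mu\rho>0$. Comparing gradients, a point with $\sigma>0$ is optimal exactly when it minimizes (14) with the constant weight $\nu=\mu+\mu\rho/\sigma$. This is condition (12). If (12) has no root, the optimum has $\sigma=0$, and Lemma 2 identifies it with $\nu=\infty$. Finally, the left side of (12) equals $(1-\mu/\nu)\cdot\nu\sigma(\nu)$, so its monotonicity also follows from Lemma 2. ∎

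For general $\Theta$, the weights (11) come from solving the finite-dimensional convex–concave problem in the proof of Theorem 1. For $\Theta_{\rm av}$, bisection on (12) is enough.

**Remark 1 (Relation to the i.i.d. solution).** Take $\Theta_{\rm st}$ with $\rho=0$. Then $\nu_t=\mu$, and every i.i.d. law with the nominal statistics is of type $(\theta^*,0)$. Theorems 1 and 2 therefore recover the optimal controller of [1, Theorem 2]. For $\rho>0$, the mean trajectory is unchanged, and deviations from it are weighted more heavily.

Infinite weights put our controller outside the usual stability theory for Riccati equations. The next result covers that case as well.

**Theorem 3 (Internal Stability).** *Let Assumption 2 hold, and let $\Theta$ be $\Theta_{\rm st}$ or $\Theta_{\rm av}$, with $(g,\rho,m)$ independent of $N$. For every $\mu\ge0$ there is a policy $u_t^{\rm ti}=\bar u+K(x_t-\bar x)$, independent of $N$, such that $A+BK$ is stable and*
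$$
(J+\mu\Phi)(u^{\rm ti})-(J+\mu\Phi)(u^\mu)=o(N).
$$
*If the steady-state value $\sigma_\infty$ of $\sigma_t$ under this policy is positive, then $K$ may be replaced by the infinite-horizon LQR gain for $(A,B,Q_\nu,R)$, where $\nu=\mu+\mu\rho/\sigma_\infty$.*

*Proof. Step a): the mean.* The feedback law in (9) is that of [1]. By [1, Corollary 1], its coefficients converge exponentially in $N-t$ to those of a stabilizing time-invariant affine law. Let $(\bar x,\bar u)$ be the equilibrium of that law. The optimal mean part then equals $N$ times the stage cost at $(\bar x,\bar u)$, plus $O(1)$. The same holds for the mean part of $u^{\rm ti}$, for any stabilizing $K$.

*Step b): reduction.* For a positive semidefinite matrix $Z$ of size $n+p$, define
$$
j(Z)=\operatorname{tr}(\operatorname{diag}(Q,R)Z),\qquad\sigma(Z)^2=4\operatorname{tr}\big(QWQ\,[A\ B]Z[A\ B]'\big),
$$
and $f=j+\mu(\sigma^2+2\rho\sigma)$. The function $f$ is nondecreasing in the semidefinite order.

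For a stabilizing $K$, let $Z_K$ be the steady-state covariance of $(\tilde x_t,K\tilde x_t)$. Under $K$, the fluctuation part divided by $N$ tends to $f(Z_K)$ for both choices of $\Theta$. Let $N\varphi_N$ be the optimal fluctuation part for $\Theta_{\rm st}$. It is a lower bound for the optimal fluctuation part for $\Theta_{\rm av}$. It suffices to find a stabilizing $K$ with
$$
f(Z_K)\le\liminf_N\varphi_N.\tag{15}
$$

*Step c): averaging over time.* The sequence $\varphi_N$ is bounded, by comparison with any stabilizing gain. Choose $L$ with $A-LQ^{1/2}$ stable, and write
$$
\tilde x_{t+1}=(A-LQ^{1/2})\tilde x_t+LQ^{1/2}\tilde x_t+B\tilde u_t+D\xi_{t+1}.
$$
It follows that the optimizers satisfy $\sum_{t=0}^N\mathbb E\|\tilde x_t\|^2+\sum_t\mathbb E\|\tilde u_t\|^2=O(N)$.

Expand $\tilde x_t=\sum_{i\ge0}X_{t,i}\xi_{t-i}$ and $\tilde u_t=\sum_{i\ge0}U_{t,i}\xi_{t-i}$, with zero coefficients for $i\ge t$. Stack $X_{t,i}$ over $U_{t,i}$ to form $S_{t,i}$, and let $S_i^N=N^{-1}\sum_tS_{t,i}$. The sequences $S^N=(S_i^N)_{i\ge0}$ are bounded in $\ell^2$. Their upper blocks satisfy
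$$
X_0^N=\tfrac{N-1}{N}D,\qquad[A\ B]S_i^N=X_{i+1}^N+X_{N,i+1}/N,
$$
and the last term is $O(N^{-1/2})$.

The map $S\mapsto f(\sum_iS_iS_i')$ is convex on $\ell^2$, since it is a nonnegative combination of seminorms and their squares. By Jensen's inequality, its value at $S^N$ is at most $\varphi_N$. Pass to a subsequence along which $\varphi_N$ tends to its lower limit and $S^N$ converges entrywise to some $S\in\ell^2$. Then $X_0=D$ and $X_{i+1}=[A\ B]S_i$. By Fatou's lemma, $Z=\sum_iS_iS_i'$ satisfies
$$
f(Z)\le\liminf_N\varphi_N,\qquad Z_{xx}=[A\ B]Z[A\ B]'+W .
$$

*Step d): a stabilizing gain.* Put $K_0=Z_{ux}Z_{xx}^+$ and $F=A+BK_0$. A Schur complement gives
$$
Z\succeq\begin{bmatrix}I\\K_0\end{bmatrix}Z_{xx}\begin{bmatrix}I\\K_0\end{bmatrix}' .
$$
Hence $Z_{xx}\succeq FZ_{xx}F'+W$, and so $\sum_iF^iW(F^i)'\preceq Z_{xx}$. In particular, $F$ is stable on the invariant subspace $\mathcal V$ spanned by the columns of all $F^iD$.

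The pair induced by $(F,B)$ on $\mathbb R^n/\mathcal V$ is stabilizable by the Hautus test, because its left eigenvectors lift to left eigenvectors of $F$. Add to $K_0$ a feedback that vanishes on $\mathcal V$ and stabilizes this quotient. The resulting gain $K$ is stabilizing and agrees with $K_0$ on $\mathcal V$. Thus $Z_K\preceq Z$, which proves (15).

Finally, suppose $\sigma_\infty=\sigma(Z_K)>0$. The inequality $2\sigma\le\sigma^2/\sigma_\infty+\sigma_\infty$ gives
$$
f\le j+\nu\sigma^2+\mu\rho\sigma_\infty,
$$
with equality at $Z_K$. Over stabilizing gains, the right side differs by a constant from the LQR cost with weights $(Q_\nu,R)$. The corresponding LQR gain is stabilizing by Assumption 2 and minimizes that cost, so it also satisfies (15). ∎

### C. Recovery of Primal-Optimal Solutions

The multiplier can be selected by bisection, as in [1, Theorem 3]. We also treat the boundary case in which no finite multiplier works.

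**Theorem 4 (Primal-Optimal Solution).** *Define*
$$
\mu^*\triangleq\inf\{\mu\ge0:\Phi(u^\mu)\le\epsilon\}\in[0,\infty].
$$

*1) The map $\mu\mapsto u^\mu$ is continuous, $J(u^\mu)$ is nondecreasing, and $\Phi(u^\mu)$ is nonincreasing.*

*2) If $\mu^*<\infty$, then $u^{\mu^*}$ solves (3). It also minimizes $J_{P^*}$ subject to $\mathcal R_{P^*}\le\epsilon$, where $P^*$ is given by Theorem 1 at $\mu^*$. We have $\mu^*<\infty$ whenever some admissible policy is strictly feasible for (3).*

*3) If $\mu^*=\infty$ and (3) is feasible, then $u^\mu$ converges as $\mu\to\infty$ to an affine policy that solves (3).*

*Proof.* Since $J(u^\mu)\le J(u^0)+\mu\Phi(u^0)$, the minimizers are bounded when $\mu$ is bounded. As $\mu\to\mu_0$, every limit point minimizes $J+\mu_0\Phi$, so uniqueness gives continuity. Adding the optimality inequalities at $\mu_1<\mu_2$ gives
$$
(\mu_2-\mu_1)\big(\Phi(u^{\mu_1})-\Phi(u^{\mu_2})\big)\ge0 .
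$$
The inequality at $\mu_1$ then yields $J(u^{\mu_1})\le J(u^{\mu_2})$. This proves part 1).

By Theorem 1 and Proposition 1, for every $\mu$, its associated law $P^*$, and every admissible $u$,
$$
J(u^\mu)+\mu\big(\Phi(u^\mu)-\mathcal R_{P^*}(u)\big)\le J_{P^*}(u).\tag{16}
$$

Suppose $\mu^*<\infty$. Continuity gives $\Phi(u^{\mu^*})\le\epsilon$, with equality if $\mu^*>0$. Thus $u^{\mu^*}$ is feasible for (3). By (16), its worst-case cost $J(u^{\mu^*})$ is at most $J_{P^*}(u)$ whenever $\mathcal R_{P^*}(u)\le\epsilon$. This proves both optimality claims in part 2).

Now suppose $\mu^*=\infty$, so that $\Phi(u^\mu)>\epsilon$ for all $\mu$. Let $u$ be feasible for (3), with worst-case cost $c<\infty$ and worst-case risk $\epsilon'\le\epsilon$. By (16),
$$
J(u^\mu)+\mu\big(\Phi(u^\mu)-\epsilon'\big)\le c\qquad\text{for all }\mu .
$$
This forces $\epsilon'=\epsilon$, which completes part 2). It also gives $J(u^\mu)\le c$ and $\Phi(u^\mu)\to\epsilon$. The family $u^\mu$ is therefore bounded, and each limit point is feasible with cost at most $c$. Since $u$ was arbitrary, each limit point solves (3). Strict convexity of $J$ on the convex set $\{\Phi\le\epsilon\}$ makes the limit point unique. ∎

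## IV. Examples and Discussion

We now compare the two designs through exact calculations. Let $\Phi_0(u)$ be the risk of $u\in\mathcal A$ under i.i.d. noise with the nominal statistics. By (6), it is the expression (4) at the constant profile $(g,0,m)$.

**Proposition 2 (Price of Assuming Independence).** *Let $\Theta=\Theta_{\rm st}$.*

*1) Every affine policy satisfies $\Phi_0\le\Phi\le2\Phi_0$. The constant $2$ cannot be reduced, even for the controllers of [1].*

*2) For every $g>0$ there is a scalar two-stage instance in which (3) has optimal value at most $3$, while every controller of [1] that is feasible for (3), whatever its multiplier, has cost at least $g^2/32$.*

*Proof.* By (2),
$$
0\le2\rho\sigma_t\le\sigma_t^2+\rho^2\le\sigma_t^2+m-\|g\|^2+\|\bar y_t+g\|^2 .
$$
The right side is the $t$-th summand of $\Phi_0$, which proves the bounds.

For the examples, take $A=B=D=Q=R=1$ and $x_0=\bar w=0$. First let $g=0$ and fix any multiplier. The controller of [1] has $\bar y_t=0$, does not depend on $m$, and has a steady-state value $\sigma_\infty>0$. Choosing $m=\rho^2=\sigma_\infty^2$ gives $\Phi/N\to4\sigma_\infty^2$ and $\Phi_0/N\to2\sigma_\infty^2$. This completes part 1).

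For part 2), let $N=2$, $\rho=g^2$, $m=g^2+g^4$ and $\epsilon=2m$. An affine policy is described by $v=(\bar x_1,\bar x_2)'$ and the number $k$ with $\tilde z_1=k\xi_1$. Put $S=-(\bar x_1+\bar x_2)$. Then
$$
\Phi=4\|v\|^2-4gS+4k^2+4g^2|k|+2m .
$$
The policy $u_0=0$, $u_1=-x_1$ has $v=0$ and $k=0$. It is feasible and has cost $3$.

The controller of [1] with multiplier $\mu$ has $k=1/(2+4\mu)$ and $v=-2\mu gH^{-1}(1,1)'$, where
$$
H=(1+4\mu)I+\begin{bmatrix}2&-1\\-1&1\end{bmatrix}\preceq(4+4\mu)I .
$$
Hence $S\ge\mu g/(1+\mu)$. Feasibility also requires $S\ge gk=g/(2+4\mu)$. Using the first bound for $\mu\ge1/3$ and the second otherwise, we obtain $S\ge g/4$. The cost is at least $\|v\|^2\ge S^2/2\ge g^2/32$. ∎

The loss in part 2) arises because the i.i.d. design uses one multiplier for both the feedback and the offset. Tightening the feedback then forces an expensive offset. The controller (10) adjusts the two separately.

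**Remark 2 (A trace bound is not enough).** Affine optimality can fail if the semidefinite bounds in Assumption 1 are replaced by a trace bound. Let the noise range over all martingale difference sequences on the unit circle in $\mathbb R^2$. Take the state $x=(a,b,c,d)$ with
$$
a^+=c+u+\xi^{(1)},\qquad b^+=b/2+\xi^{(2)},\qquad c^+=1,\qquad d^+=a,
$$
and let $Q=I$, $R=1$, $x_0=0$, $N=2$, $\epsilon=1$. Put $v=1+u_1$, $\tau=|\xi_1^{(1)}|$ and $q=(v,\xi_1^{(2)}/2)'$. The risk at the second stage is $4\mathbb E(q'\xi_2)^2$, and
$$
J_P=4+3u_0^2+\mathbb E\big[v^2+(1-v)^2+(1-\tau^2)/4+\tau^2\big].
$$

Under $\xi_1=\pm(0,1)'$ and $\xi_2=\pm q/\|q\|$, with fair independent signs, the risk is at least $1+4\mathbb Ev^2$. A feasible affine $v$ therefore has zero constant term. Under $\xi_1=\pm(1,0)'$, its cost is then at least $6$.

The nonlinear policy $u_0=0$, $v=\tau/2$ has $\|q\|=1/2$ and is feasible. Its bracketed cost term is convex in $\tau\in[0,1]$, with endpoint values $5/4$ and $3/2$. Its worst-case cost is therefore at most $11/2$.

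## V. Conclusion and Future Work

For noise with known mean and the moment bounds of Assumption 1, the minimax risk-constrained LQR problem has an affine solution whenever it is feasible. Dependence affects the worst-case risk through the predictable part of the skewness, whose size is limited by Pearson's inequality. The optimal response is to use larger risk weights for the feedback than for the mean trajectory.

We have not treated unbounded conditional volatility, uncertain means or partial observations. Remark 2 and [10] suggest that some of these extensions will require nonlinear controllers. It would also be useful to quantify the $o(N)$ term in Theorem 3, particularly when the optimal weight is infinite.

## Appendix: Proofs of Lemma 1 and Proposition 1

*Step a): a bound on the risk.* Since $x_{t+1}=z_t+D\xi_{t+1}$,
$$
x_{t+1}'Qx_{t+1}=z_t'Qz_t+\operatorname{tr}G+y_t'\xi_{t+1}+s_{t+1}.
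$$
For an admissible policy, $y_t$ is square-integrable and $\mathcal F_t$-measurable. Condition (b) gives $\mathbb E(y_t'\xi_{t+1})^2\le\mathbb E\|y_t\|^2$. A conditional variance is at most the corresponding conditional second moment, so
$$
\mathcal R_P(u)\le\sum_t\mathbb E(y_t'\xi_{t+1}+s_{t+1})^2\le\sum_t\big(\mathbb E\|y_t\|^2+2\mathbb E\,y_t'\gamma_t+\mathbb Es_{t+1}^2\big).\tag{17}
$$
Under (5), both $\xi_{t+1}$ and $s_{t+1}$ have zero conditional mean, and (b) holds with equality. Both inequalities in (17) are then equalities, which proves (6).

*Step b): a one-step law.* Given $\gamma\in\mathbb R^r$ and $c\ge0$, we construct a finitely supported $\xi$ such that, with $s=\xi'G\xi-\operatorname{tr}G$,
$$
\mathbb E\xi=0,\qquad\mathbb E\xi\xi'=I,\qquad\mathbb E\,\xi s=\gamma,\qquad\mathbb Es^2=\|\gamma\|^2+c.\tag{18}
$$
For $a\in\mathbb R$, the roots of $\tau^2-a\tau-1$ have opposite signs. Let $T_a$ be the mean-zero law on these roots. It satisfies $\tau^2-1=a\tau$ almost surely, and so has variance one.

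Choose orthonormal coordinates in which $G=\operatorname{diag}(\alpha_1,\dots,\alpha_k,0,\dots,0)$, with $k\ge1$ and all $\alpha_i>0$. Split $\gamma=(\gamma^{\rm ran},\gamma^{\rm ker})$ and $\xi=(\xi^{\rm ran},\xi^{\rm ker})$ accordingly, and put $e=(\|\gamma^{\rm ker}\|^2+c)^{1/2}$. Draw a fair sign $\chi$. Given $\chi$, draw the first $k$ coordinates independently, with
$$
\xi^{(1)}\sim T_{(\gamma^{(1)}+\chi e)/\alpha_1},\qquad\xi^{(i)}\sim T_{\gamma^{(i)}/\alpha_i}\quad(2\le i\le k).
$$
With $\eta=\chi\xi^{(1)}$, the vector $(\xi^{\rm ran},\eta)$ has mean zero and identity covariance. Moreover,
$$
s=\sum_{i\le k}\alpha_i\big((\xi^{(i)})^2-1\big)=(\gamma^{\rm ran})'\xi^{\rm ran}+e\eta .
$$

If $k<r$, let $b=\gamma^{\rm ker}/e$, or $b=0$ when $e=0$, so that $\|b\|\le1$. Set
$$
\xi^{\rm ker}=b\eta+(I-bb')^{1/2}\psi,
$$
where $\psi$ is a vector of further independent fair signs. Then $\xi$ has mean zero and identity covariance. The formula for $s$ gives $\mathbb E\,\xi^{\rm ran}s=\gamma^{\rm ran}$, $\mathbb E\,\xi^{\rm ker}s=eb=\gamma^{\rm ker}$, and $\mathbb Es^2=\|\gamma^{\rm ran}\|^2+e^2$. This is (18).

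*Step c): the process.* Given $(\theta,\Gamma)\in\Xi$, draw $\xi_{t+1}$ conditionally on $\xi_{1:t}$ from the law of Step b), with
$$
\gamma=g_t+\Gamma_t\xi_{1:t},\qquad c=m_t-\|g_t\|^2-\|\Gamma_t\|_F^2\ge0 .
$$
The resulting law is finitely supported and satisfies the first three conditions in (5). In particular, $\xi_{1:t}$ has mean zero and identity covariance. Hence $\mathbb Es_{t+1}^2=\|g_t\|^2+\|\Gamma_t\|_F^2+c=m_t$, and Lemma 1 follows.

*Step d): worst cases.* Let $u\in\mathcal A$, and let $P\in\mathcal P$ satisfy (c) with profile $\theta$. Condition (a) gives $J_P(u)\le J(u)$, $\mathbb Ey_t=\bar y_t$ and $\mathbb E\|y_t-\bar y_t\|^2\le\sigma_t^2$. By Cauchy–Schwarz,
$$
\mathbb E\,y_t'\gamma_t=\bar y_t'g_t+\mathbb E(y_t-\bar y_t)'(\gamma_t-g_t)\le\bar y_t'g_t+\rho_t\sigma_t .
$$
Thus (17) gives $\mathcal R_P(u)\le\Phi(u,\theta)\le\Phi(u)$.

For attainment, let $\theta$ maximize $\Phi(u,\cdot)$. Put $\Gamma_t=\rho_tY_t/\sigma_t$, or $\Gamma_t=0$ when $\sigma_t=0$. Under a law of type $(\theta,\Gamma)$, the cost is $J(u)$, and by (6) the risk is $\Phi(u)$. This proves Proposition 1. ∎
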